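# Exact Approximation Thresholds for Randomized Segmentation of Two-Sided Markets

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Many online marketplaces decide who sees whom and leave prices to the participants. Banerjee, Gollapudi, Kollias and Munagala asked how well such a platform can segment its market in polynomial time. We answer this exactly for non-atomic markets with explicitly listed, finitely supported preferences, when the platform may split each public type into random cohorts and ties among equilibria go its way.

The answer depends on how many sides of the market have private preferences over partner types. Unless P = NP, the approximation threshold for throughput (volume of trade) is **1**, **e/(e−1)** or **2**, according as zero, one or two sides do. In the last case the optimal ratio is attained by showing everyone to everyone, and the threshold is the same without random splitting. Segmentation can nearly double trade, yet it is NP-hard to tell such markets from ones where it barely helps. We also find the exact thresholds for revenue under every positive, non-decreasing affine commission on a bounded price range.

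**Keywords:** online marketplaces, directed discovery, market segmentation, hardness of approximation

## 1. INTRODUCTION

A lodging or freelancing platform seldom sets the price of a transaction. It does choose which listings a guest sees and which jobs a freelancer is shown, and prices respond to these choices. Hiding some options can increase trade. If high-value buyers are steered to high-cost sellers, the low-cost sellers remain available for buyers who would otherwise be priced out.

Banerjee et al. [3] began the algorithmic study of this kind of *directed discovery*. They describe markets with four features:

i. Agents differ in their valuations and in the partners they prefer.

ii. The platform observes only a public type for each agent.

iii. The platform controls visibility.

iv. Prices clear the resulting market.

In their formal model, an agent's private information is one number, and her public type determines whom she can trade with. For throughput they give a pseudo-polynomial 4-approximation and prove 16/15-hardness. They leave open general service costs, as well as agents who choose among posted offers.

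We ask what efficient directed discovery can achieve in markets with all four features, where an agent's preferences over partners may also be private.

### 1.1 Our Model and Results

**Agent types and valuations.** Agents are non-atomic. Each has a public type and a private value or cost for every type on the other side, drawn from a known finite distribution. A side is *single-parameter* if these numbers are one private scalar adjusted by public, pair-specific service costs. Otherwise it is *unrestricted*. In [3], both sides are single-parameter.

**Discovery policies.** The platform splits each type into random *cohorts*, for instance by hashing user identifiers, and chooses which cohorts see each other. A *whole-type* policy does no splitting, as in [3]. The platform earns a non-decreasing affine commission on each trade. Its *spread* $h$ is the ratio of the largest to the smallest commission over the price range. A flat fee has $h=1$, and then revenue is throughput. Ties among equilibria are resolved in the platform's favor.

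**Summary of our Results.** Let $\kappa_0(h)=1$. Let $\kappa_1(h)$ be the unique $\kappa>1$ with

$$\kappa=\kappa\ln\frac{\kappa}{\kappa-1}+\ln h. \tag{1}$$

Finally, with $\xi=\sqrt{1-1/h}$, let

$$\kappa_2(h)=\frac{2}{1+\xi}+\ln\frac{1+\xi}{1-\xi}. \tag{2}$$

| Unrestricted sides | Throughput | Spread $h$ | As $h\to\infty$ |
|---|---|---|---|
| 0 | $1$ | $1$ | $1$ |
| 1 | $e/(e-1)$ | $\kappa_1(h)$ | $1+\ln h+o(1)$ |
| 2 | $2$ | $\kappa_2(h)$ | $1+\ln 4h+o(1)$ |

Every entry is an exact threshold for policies with cohorts.

- (Section 4) With $d$ unrestricted sides, one polynomial-time algorithm achieves ratio $\kappa_d(h)+\epsilon$. The guarantee holds even against a platform that posts all prices itself and never subsidizes a trade. For $d=0$, which includes arbitrary service costs, we obtain the exact optimum.
- (Sections 5.1–5.3) For $d=1,2$, ratio $\kappa_d(h)-\epsilon$ is NP-hard, with or without cohorts. For throughput, this holds even when each agent has just one reservation price and a list of acceptable types.
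- (Sections 4.1 and 5.3) The *open market*, in which everyone sees everyone, always maximizes welfare and gets half the optimal throughput. For $d=2$, no efficient policy has a better constant guarantee unless P = NP.
- (Section 5.4) Cohorts are essential when $h>1$. For whole-type policies, even in the model of [3], ratio $h-\epsilon$ is NP-hard, while the open market achieves $2h$.

We do not determine the throughput threshold of whole-type policies for $d<2$.

One quantity drives both directions. The algorithm divides each commission between the two sides of a trade. On a single-parameter side it can bound the mean of that side's share, while on an unrestricted side it can bound only the tail. The thresholds are the sharp constants for adding two such bounds. The reduction shows that this loss is unavoidable: unless the platform solves an NP-hard problem, it must leave agents the information rents of classical mechanism design.

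### 1.2 Related Work

Several papers study visibility with endogenous prices. Zheng and Srikant [22] find optimal displays for one representative logit buyer. Shi [21] optimizes match recommendations for total surplus, and Birge et al. [5] optimize fees on a given network. D'Amico-Wong et al. [8] add edges to an existing network with known valuations, and prove APX-hardness for commission revenue. Constant-factor algorithms are known for search and menu design without prices [2, 14]. To our knowledge, no earlier work gives matching approximation and hardness bounds for throughput under market-clearing prices.

Our preferences are those of the standard separable matching model [7, 12], and equilibria come from the duality of Shapley and Shubik [20].

The algorithm uses a two-sided form of the choice-based linear program [16], solved by approximate separation as in [6]. Its test menus are revenue-ordered assortments. For a single firm with fixed prices, these give a $(1+\ln h)$-approximation [4], and nearly logarithmic hardness is known [1]. That problem is trivial at $h=1$, so our throughput thresholds arise from market clearing. The calculation behind $e/(e-1)$ resembles the one for online matching [15].

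The reduction starts from the hardness of agnostically learning monomials [10, 11]. Its analysis adapts the information-rent arguments of Myerson [17] and Myerson and Satterthwaite [18].

## 2. MOTIVATING OUR PROBLEM

The three throughput constants already appear in a textbook market. Take a unit mass of buyers and a unit mass of sellers, with values and costs uniform on $[0,1]$.

1. If the platform sees values and costs, it can show each buyer only the sellers whose cost equals her value. Throughput is $1$.
2. If it sees only costs, one trade with a seller of cost $c$ uses $1/(1-c)$ randomly chosen buyers. The best throughput $q$ solves $\int_0^q dc/(1-c)=1$, so $q=1-1/e$.
3. If it sees neither, one trade at price $p$ uses $1/(1-p)+1/p\ge4$ agents. Throughput is at most $1/2$, which the open market attains.

These gaps are informational, and each optimum is easy to compute. Now suppose agents also have private lists of acceptable partner types, correlated with their values. A well-chosen visibility graph may then sort agents by value without observing it. Section 5 makes finding that graph NP-hard, which turns the informational gaps into computational ones. Section 4 shows that no market is worse.

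## 3. PROBLEM FORMULATION

Fix a rational price range $[\underline p,\bar p]$ with $\underline p<\bar p$. There are finite sets $\mathcal D$ of demand types and $\mathcal S$ of supply types. Each type consists of finitely many private *profiles*, and profile $a$ has mass $\mu_a$.

A buyer profile $a$ has a value $v_{aj}\in[\underline p,\bar p]\cup\{-\infty\}$ for each $j\in\mathcal S$. A seller profile $b$ has a cost $c_{bi}\in[\underline p,\bar p]\cup\{+\infty\}$ for each $i\in\mathcal D$. All finite numbers are rational and listed in the input.

Each agent trades at most once. If buyer $a$ of type $i$ trades with seller $b$ of type $j$ at price $p$, their utilities are $v_{aj}-p$ and $p-c_{bi}$. Staying out gives $0$. The trade is *mutually acceptable* if $v_{aj}\ge c_{bi}$.

The buyer side is *single-parameter* if $v_{aj}=v_a-s_{ij}$ for every profile $a$ of every type $i$, where the service costs $s_{ij}$ may be infinite. The seller side is single-parameter if $c_{bi}=c_b+s'_{ij}$. Service costs in $\{0,\infty\}$ give the model of [3], with discrete curves.

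### 3.1 Equilibrium and Objectives

A *policy* divides each type into finitely many cohorts and chooses a bipartite visibility graph on them. A cohort of share $x$ contains mass $x\mu_a$ of every profile $a$ of its type.

An *equilibrium* consists of a price for each visible pair of cohorts and a utility-maximizing choice for each agent, who picks a visible cohort or stays out. On each pair, equal masses of buyers and sellers must choose each other.

The commission $r(p)$ is a fixed non-decreasing affine function with rational coefficients, normalized so that $r(\underline p)=1$. Its spread is $h=r(\bar p)$. *Revenue* is the total commission, *throughput* is the mass of trades, and *welfare* is total value minus cost. An algorithm outputs a policy together with an equilibrium. Let $\mathrm{OPT}$ be the supremum of revenue over these.

We also use a stronger benchmark. In a *posted-price outcome*, the platform gives each cohort a price for each opposite type, possibly declaring some types unavailable. Every agent who trades must take a best option on her list and get non-negative utility. In every trade, the buyer's price must be at least the seller's. We score a trade by $r$ of the buyer's price, and write $\mathrm{OPT}^+$ for the supremum of the total score.

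Every equilibrium is a posted-price outcome: list each cohort's best visible price for each type. Hence $\mathrm{OPT}\le\mathrm{OPT}^+$.

**Theorem 3.1.** *Fix the price range, the commission and $\epsilon>0$. Consider markets with at most $d$ unrestricted sides.*

*(a) One can compute in polynomial time a policy and an equilibrium with revenue at least $\mathrm{OPT}^+/(\kappa_d(h)+\epsilon)$. For $d=0$, one can obtain exactly $\mathrm{OPT}^+$.*

*(b) For $d\in\{1,2\}$, given a market and $V>0$, it is NP-hard to distinguish the following cases:*

- *some whole-type policy earns at least $(\kappa_d(h)-\epsilon)V$ in every equilibrium;*
- *$\mathrm{OPT}^+\le V$.*

## 4. SEGMENTATION ALGORITHMS

### 4.1 The Open Market

Let $\mathcal T_0$ be the largest equilibrium throughput of the open market. The next result extends the factor 2 that [3] proves for complete interaction graphs.

**Theorem 4.1.** *Under any policy, the equilibrium allocations are exactly the welfare-maximizing allocations on visible pairs. In particular, the open market maximizes welfare. Moreover, $\mathcal T_0$ is computable in polynomial time, and every allocation of mutually acceptable trades has mass at most $2\mathcal T_0$. Hence $\mathcal T_0\le\mathrm{OPT}^+\le2h\mathcal T_0$.*

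*Proof.* Treat cohorts as types. Write the welfare linear program with a variable for the mass of each profile that uses each visible pair, a capacity constraint for each profile, and a balance equation for each pair. The dual variables are utilities and prices, and complementary slackness is the definition of equilibrium [20]. A second linear program maximizes throughput over the optimal face.

Take such an allocation for the open market, and call a profile *saturated* if all of it trades. If two unsaturated profiles had a mutually acceptable trade, we could raise throughput without lowering welfare. So every mutually acceptable trade involves a saturated profile. These profiles have total mass at most $2\mathcal T_0$. Finally, every commission lies in $[1,h]$. □

### 4.2 A Linear Program over Menus

A *contract* is a triple $\sigma=(i,j,p)$, where $p$ is a finite value $v_{aj}$ of some profile $a$ of type $i$. Let $r_\sigma=r(p)$. An agent *accepts* a contract involving her type if it gives her non-negative utility.

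A *menu* for type $t$ is a set $M$ of contracts involving $t$. Offered $M$, an agent chooses her best accepted contract, if there is one, breaking ties by a fixed order. Let $q_t(\sigma\mid M)$ be the mass of type $t$ that chooses $\sigma$. Consider the program

$$
\begin{aligned}
LP:\quad\text{Maximize }&\sum_\sigma r_\sigma z_\sigma\\
z_\sigma=\sum_M x_{iM}\,q_i(\sigma\mid M)&=\sum_M x_{jM}\,q_j(\sigma\mid M)&&\forall\,\sigma=(i,j,p)\\
\sum_M x_{tM}&\le1&&\forall\,t\in\mathcal D\cup\mathcal S\\
x,z&\ge0.
\end{aligned}
$$

Although menus name prices, visibility alone can implement them.

**Lemma 4.2.** *Every feasible solution of $LP$ can be converted into a policy and an equilibrium with the same revenue, in time polynomial in the size of the market and the solution's support.*

*Proof.* In each menu, keep only the best-priced contract for each partner type. This changes no choices. Create a cohort $(t,M)$ of share $x_{tM}$, and let leftover agents see nobody.

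Join $(i,M)$ to $(j,M')$ if the two menus share a contract $\sigma$. There is at most one such contract, and the pair receives its price. If $z_\sigma>0$, put on this pair the mass

$$\frac{x_{iM}\,q_i(\sigma\mid M)\cdot x_{jM'}\,q_j(\sigma\mid M')}{z_\sigma}.$$

Summing over partner cohorts shows that every agent receives the contract she chose. All her visible options belong to her menu, so this is an equilibrium. □

The dual of $LP$ minimizes $\sum_t\alpha_t$ over $\alpha\ge0$ and free variables $w,w'$, subject to $w_\sigma+w'_\sigma\ge r_\sigma$ and

$$\alpha_i\ge\sum_\sigma w_\sigma\,q_i(\sigma\mid M),\qquad \alpha_j\ge\sum_\sigma w'_\sigma\,q_j(\sigma\mid M)\tag{3}$$

for all $i\in\mathcal D$, $j\in\mathcal S$ and menus $M$.

We will check (3) only on *test menus*. For a buyer type, these are its singleton menus and, for each $\theta>0$, the set of its contracts with $w_\sigma\ge\theta$. For a seller type, use $w'$ instead. There are polynomially many distinct test menus. Call $(\alpha,w,w')$ a *certificate* if it satisfies (3) on the test menus, along with the other dual constraints.

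### 4.3 What a Certificate Proves

Let $\nu$ be a finite measure and $f\ge0$. Say that $f$ has *mean bound* $A$ if $\int f\,d\nu\le A$. Say that it has *tail bound* $A$ if $\nu(f\ge\theta)\le A/\theta$ for all $\theta>0$.

**Lemma 4.3.** *Let $f,g\ge0$ have bounds $A$ and $B$, of which $d$ are tail bounds and the rest are mean bounds. If $1\le r\le\min(h,f+g)$ pointwise, then $\int r\,d\nu\le\kappa_d(h)(A+B)$.*

*Proof.* The case $d=0$ is immediate.

For $d=1$, let $f$ have the tail bound. Put $\kappa=\kappa_1(h)$, $\theta_0=1-1/\kappa$, and

$$\phi(f)=\kappa\,(\min(f,1)-\theta_0)^++(\min(f,h)-1)^+.$$

We claim that $r\le\phi(f)+\kappa g$. If $f\ge1$, then $\phi(f)=\min(f,h)$ and the claim is clear. If $f<1$, then

$$\phi(f)+\kappa g\ge\kappa(f-\theta_0)+\kappa(r-f)=\kappa(r-1)+1\ge r.$$

The tail bound and (1) give

$$\int\phi(f)\,d\nu\le A\left(\kappa\ln\frac1{\theta_0}+\ln h\right)=\kappa A,$$

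and $\int\kappa g\,d\nu\le\kappa B$.

For $d=2$, we have $\max(f,g)\ge1/2$ everywhere, so $\nu$ has total mass at most $2(A+B)$. Put

$$\theta_0=\frac1{2(1+\xi)},\qquad\theta_1=\frac1{2(1-\xi)},$$

so that $\theta_0+\theta_1=h$. Let $\bar f,\bar g$ be $f,g$ clamped to $[\theta_0,\theta_1]$. If $f$ or $g$ exceeds $\theta_1$, then $\bar f+\bar g\ge h$. Otherwise $\bar f+\bar g\ge f+g$. Thus $r\le\bar f+\bar g$, and

$$\int r\,d\nu\le2\theta_0\cdot2(A+B)+\int_{\theta_0}^{\theta_1}\frac{A+B}{\theta}\,d\theta=\kappa_2(h)(A+B).\qquad\square$$

**Lemma 4.4.** *With at most $d$ unrestricted sides, every certificate satisfies $\mathrm{OPT}^+\le\kappa_d(h)\sum_t\alpha_t$. For $d=0$, the singleton tests suffice.*

*Proof.* Fix a posted-price outcome, and let $\nu$ be its measure on trades. Consider a trade between types $i$ and $j$ with buyer's price $p$. Assign it the contract $\sigma=(i,j,\hat p)$, where $\hat p$ is the smallest value $v_{aj}\ge p$ among profiles of type $i$.

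Every type-$i$ buyer who accepts $p$ from type $j$ also accepts $\sigma$. So does every type-$j$ seller who accepts the seller's price in this trade. Set $f=w_\sigma^+$ and $g=(w'_\sigma)^+$. The trade's commission lies in $[1,h]$ and is at most $r_\sigma\le f+g$.

*Any side has a tail bound.* Fix a buyer type $i$ and $\theta>0$, and let $M$ be the test menu for $\theta$. Every type-$i$ buyer in a trade with $f\ge\theta$ accepts a contract of $M$. By (3), the mass of such buyers is at most

$$\sum_\sigma q_i(\sigma\mid M)\le\alpha_i/\theta.$$

Hence $f$ has tail bound $\sum_{i\in\mathcal D}\alpha_i$. The same argument applies to sellers and $g$.

*A single-parameter side has a mean bound.* Take a cohort of type-$i$ buyers with share $x$ and prices $p_j$. Let $\pi=\min_j(p_j+s_{ij})$, and let $K$ be the mass of type-$i$ profiles with $v_a\ge\pi$. The cohort makes at most $xK$ trades, each with a type $j$ attaining the minimum.

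All these profiles accept the contract $\sigma$ of any such trade. The singleton test therefore gives $w_\sigma^+K\le\alpha_i$. So the cohort contributes at most $x\alpha_i$ to $\int f\,d\nu$, and $f$ has mean bound $\sum_{i\in\mathcal D}\alpha_i$. For sellers, use $\pi=\max_i(p_i-s'_{ij})$ and the profiles with $c_b\le\pi$.

Lemma 4.3 completes the proof. □

### 4.4 The Algorithm

*Proof of Theorem 3.1(a).* For $d=0$, solve $LP$ with singleton menus only. By duality and Lemma 4.4, its value is at least $\mathrm{OPT}^+$. Apply Lemma 4.2.

For $d\ge1$, write $\kappa=\kappa_d(h)$ and assume $\mathcal T_0>0$. For a target $V$, run the ellipsoid method on the dual constraints together with $\sum_t\alpha_t\le V$. At each query point, check (3) on the test menus and check all the other constraints. Return a violated constraint if there is one, and otherwise abandon this target.

If $V<\mathrm{OPT}^+/\kappa$, Lemma 4.4 shows that a violation is always found. The method then stops in polynomial time with a polynomial-size infeasible subsystem [13]. By duality, $LP$ restricted to the menus of this subsystem has value greater than $V$. Solve it and apply Lemma 4.2.

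Since $\mathcal T_0\le\mathrm{OPT}^+\le2h\mathcal T_0$, it suffices to try a constant-size geometric grid of targets and return the best policy. □

**Remarks.** For $d=0$, eliminating $x$ leaves one constraint per type. So an optimal policy needs at most $|\mathcal D|+|\mathcal S|$ pools, each with one buyer cohort and one seller cohort.

If every seller type has a single profile, both bounds in Lemma 4.4 hold for *any* allocation of mutually acceptable trades, priced at the buyer's value. Thus, when sellers' costs are public, the algorithm achieves a $1-1/e-\epsilon$ fraction of the throughput of an omniscient matchmaker.

## 5. MATCHING HARDNESS RESULTS

### 5.1 The Source Problem

Feldman et al. [10] prove the following for every $\zeta>0$. Given labeled Boolean examples, it is NP-hard to distinguish whether some monomial agrees with a $1-\zeta$ fraction of them, or every monomial agrees with at most a $1/2+\zeta$ fraction. The second case may be taken to include the constant functions, and indeed all halfspaces [11].

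For a distribution $X$ on sets, let $X(T)$ be the probability that a sample intersects $T$.

**Lemma 5.1.** *Fix $\gamma\in(0,1/2)$. Given explicit distributions $X,Y$ on subsets of $\mathbb Z_n$, it is NP-hard to distinguish:*

- *YES: some $T$ has $X(T)-Y(T)\ge1-\gamma$;*
- *NO: every $T$ has $X(T)-Y(T)\le\gamma$.*

*Proof.* Take $\zeta=\gamma/4$. Identify the literals with $\mathbb Z_n$, and each example with the set of literals it falsifies. Let $X$ and $Y$ be the distributions of the examples labeled $0$ and $1$, respectively.

Let $\pi$ be the fraction labeled $0$. We may assume $|\pi-1/2|\le\zeta$, since otherwise a constant function rules out the second case. The monomial with literal set $T$ has agreement

$$\pi X(T)+(1-\pi)(1-Y(T)).$$

This is within $\zeta$ of $\frac12+\frac12(X(T)-Y(T))$. □

### 5.2 The Reduction

A *pattern* has $k$ levels with rational numbers

$$0\le w_1\le\dots\le w_k,\qquad w'_1\ge\dots\ge w'_k\ge0,\qquad 1\le r_\ell\le\min(h,w_\ell+w'_\ell).$$

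Define

$$R=\sum_\ell r_\ell,\qquad A=\max_\ell\,(k+1-\ell)w_\ell,\qquad B_1=\sum_\ell w'_\ell,\qquad B_2=\max_\ell\,\ell w'_\ell.$$

Under counting measure, $A$ and $B_2$ are tail bounds and $B_1$ is a mean bound. We show that every fixed pattern yields a hardness gap arbitrarily close to $R/(A+B_d)$.

Fix small rational $\delta,\gamma>0$, and take $X,Y$ from Lemma 5.1. Every pair of opposite types will carry a *label* $(\ell,x)$, consisting of a level $\ell$ and an element $x\in\mathbb Z_n$. Each unrestricted type meets each label exactly once.

**Types.** For $d=2$, let $\mathcal D$ and $\mathcal S$ be copies of $\mathbb Z_k\times\mathbb Z_n$, identifying $\mathbb Z_k$ with $\{1,\dots,k\}$. The pair $(i,j)$ has label $j-i$.

For $d=1$, let $\mathcal D=\mathbb Z_n$ and $\mathcal S=\{1,\dots,k\}\times\mathbb Z_n$. The pair $(i,(\ell,y))$ has label $(\ell,y-i)$. In both cases, put $N=|\mathcal D|$.

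**Buyers.** Each type has unit mass at each level $m$. A level-$m$ buyer independently draws $L_m\sim X$ and $L_\ell\sim Y$ for each $\ell<m$. Her other sets are empty. Her value on the pair labeled $(\ell,x)$ is

$$P_\ell+\eta\,(w_m-w_\ell+\delta)\quad\text{if }x\in L_\ell,$$

and $-\infty$ otherwise.

**Sellers.** For $d=2$, each type has unit mass at each level $m$. A level-$m$ seller independently draws $L_m\sim X$ and $L_\ell\sim Y$ for each $\ell>m$. Her other sets are empty. Her cost on the pair labeled $(\ell,x)$ is

$$P_\ell-\eta\,(w'_m-w'_\ell+\delta)\quad\text{if }x\in L_\ell,$$

and $+\infty$ otherwise.

For $d=1$, type $(\ell,y)$ is a single profile of level $\ell$, with mass $1$ and cost $P_\ell-\eta\delta$ for every buyer type.

Choose rational base prices $P_\ell$ and a small rational $\eta>0$ so that all finite values and costs on level-$\ell$ pairs lie in $[\underline p,\bar p]$ and have commission within $\delta$ of $r_\ell$. This is possible because $r$ is continuous with range $[1,h]$. Since $k$ is constant, the market has polynomial size.

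**Lemma 5.2.** *In the YES case, some whole-type policy earns at least $(1-\delta)(1-5k^2\gamma)RN$ in every equilibrium.*

*Proof.* We have $X(T)\ge1-\gamma$ and $Y(T)\le\gamma$. Make a pair visible exactly when its label $(\ell,x)$ has $x\in T$.

We first build a reference allocation. Send each level-$m$ agent on an unrestricted side to the pair labeled $(m,\min(L_m\cap T))$, if this intersection is nonempty. Let $\pi_x$ be the probability that the minimum is $x$.

For $d=2$, each pair labeled $(m,x)$ receives mass $\pi_x$ from each side. For $d=1$, each seller type receives buyers of total mass $\sum_x\pi_x\le1$. In both cases we get at least $(1-\gamma)N$ visible trades within each level.

Now take any equilibrium. Call an agent on an unrestricted side *clean* if her own-level set meets $T$ and her other sets do not. For $d=1$, all sellers are clean. The unclean agents have mass at most $2k^2\gamma N$. Set them aside together with their equilibrium partners, which removes mass at most $4k^2\gamma N$.

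The remaining agents can trade with each other only within their own level, and every such trade has surplus $2\eta\delta>0$. The equilibrium maximizes welfare by Theorem 4.1, so it maximizes the mass of these trades at each level. Comparing with what remains of the reference allocation, this mass is at least $(1-5k^2\gamma)N$. Each trade at level $\ell$ pays at least $(1-\delta)r_\ell$. □

**Lemma 5.3.** *In the NO case,*

$$\mathrm{OPT}^+\le\frac{(1+\delta)(1+k\gamma)}{1-2\delta}\,(A+B_d)N.$$

*Proof.* Fix a posted-price outcome. On a level-$\ell$ pair, convert a buyer's price $p$ and a seller's price $p'$ into *charges*

$$\rho=\frac{p-P_\ell}{\eta}+w_\ell-\delta,\qquad\rho'=\frac{P_\ell-p'}{\eta}+w'_\ell-\delta.$$

Unavailable pairs have charge $+\infty$. On a pair that she lists, a level-$m$ buyer has utility $\eta(w_m-\rho)$, and a level-$m$ seller has utility $\eta(w'_m-\rho')$.

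Every trade has $p\ge p'$, so on a level-$\ell$ pair

$$\rho+\rho'\ge w_\ell+w'_\ell-2\delta\ge(1-2\delta)r_\ell.$$

Its commission is at most $(1+\delta)r_\ell$. It therefore suffices to bound the total charge by $(1+k\gamma)(A+B_d)N$.

*Higher levels get offers that are nearly as good.* Fix a buyer cohort, and write $\rho(\ell,x)$ for its charges. Let $Z_m$ be the smallest charge on the list of a random level-$m$ buyer. If she trades, her charge is $Z_m$, and $Z_m\le w_m$.

For real $\theta$, put $T_\ell=\{x:\rho(\ell,x)\le\theta\}$. For $g<m$, independence and the NO condition give

$$
\begin{aligned}
\Pr[Z_m>\theta]&\le(1-Y(T_g))\prod_{\ell<g}(1-Y(T_\ell))\\
&\le(1-X(T_g))\prod_{\ell<g}(1-Y(T_\ell))+\gamma\\
&=\Pr[Z_g>\theta]+\gamma.
\end{aligned}\tag{4}
$$

This inequality plays the role of an incentive constraint.

*Information rents.* Let $w_0=y_0=0$ and $y_m=\max_{1\le g\le m}\Pr[Z_g\le w_g]$. For $0\le g<m$ and $\theta\ge w_g$, inequality (4) gives $\Pr[Z_m\le\theta]\ge y_g-\gamma$. Hence the expected charge collected from a level-$m$ buyer is at most

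$$
\begin{aligned}
\int_0^{w_m}\Pr[\theta<Z_m\le w_m]\,d\theta
&\le\sum_{g=0}^{m-1}(w_{g+1}-w_g)(y_m-y_g+\gamma)\\
&=\sum_{g=1}^{m}w_g(y_g-y_{g-1})+\gamma w_m.
\end{aligned}
$$

The increments $y_g-y_{g-1}$ are non-negative and sum to at most $1$, and each $w_m\le A$. Summing over $m$ therefore gives

$$\sum_g(k+1-g)\,w_g\,(y_g-y_{g-1})+\gamma\sum_m w_m\le(1+k\gamma)A.$$

Weighting cohorts by their shares, buyers are charged at most $(1+k\gamma)AN$ in total.

For $d=2$, the same argument with the levels reversed bounds the sellers' charges by $(1+k\gamma)B_2N$. For $d=1$, the level-$\ell$ sellers have mass $N$, and each one who trades has $\rho'\le w'_\ell$. Their total charge is at most $B_1N$. □

The case of unrestricted sellers and single-parameter buyers is symmetric. Exchange the sides and reflect the offsets about each $P_\ell$.

### 5.3 Choosing the Pattern

*Proof of Theorem 3.1(b).* Take $V$ to be the bound in Lemma 5.3. Since $\delta$ and $\gamma$ can be chosen after the pattern, it suffices to find patterns with $R/(A+B_d)$ approaching $\kappa_d(h)$.

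*Two unrestricted sides.* With $t_\ell=\ell/(k+1)$, take

$$w_\ell=\frac1{4(1-t_\ell)},\qquad w'_\ell=\frac1{4t_\ell},\qquad r_\ell=\min\left(h,\frac1{4t_\ell(1-t_\ell)}\right).$$

Then $A=B_2=(k+1)/4$. As $k\to\infty$, substituting $u=2t-1$ gives

$$\frac{R}{A+B_2}\to\int_{-1}^1\min\left(h,\frac1{1-u^2}\right)du=\ln\frac{1+\xi}{1-\xi}+2h(1-\xi).$$

This equals $\kappa_2(h)$, because $h(1-\xi)=1/(1+\xi)$.

*One unrestricted side.* For rational $U>1$, put $u_\ell=U(k+1-\ell)/k$ and take

$$w_\ell=1/u_\ell,\qquad w'_\ell=(1-w_\ell)^+,\qquad r_\ell=\min(h,\max(1,w_\ell)).$$

Then $AU/k=1$. Riemann sums give $RU/k\to U+\ln h$ and $B_1U/k\to U-1-\ln U$. The ratio therefore tends to

$$\frac{U+\ln h}{U-\ln U}.$$

Let $U$ approach $\kappa/(\kappa-1)$, where $\kappa=\kappa_1(h)$. At that point $U+\kappa=\kappa U$, so (1) gives $U+\ln h=\kappa(U-\ln U)$. □

For throughput, the hard markets can be made simpler. When $h=1$ the base prices do not affect commissions, so take $P_\ell=P+\eta w_\ell$ for one interior price $P$. Each buyer then has a single value on all pairs that she lists.

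For $d=2$, use also the pattern $w_\ell=t_\ell$, $w'_\ell=1-t_\ell$, $r_\ell=1$. It has $A,B_2\le(k+1)/4$, so its ratio is at least $2k/(k+1)$. A level-$m$ seller now has the single cost $P+\eta(t_m-\delta)$. This is a discrete version of the market in Section 2, with private lists attached.

**Corollary 5.4.** *Suppose both sides are unrestricted, and fix a small $\epsilon>0$. Unless P = NP, no polynomial-time algorithm distinguishes the following cases:*

- *some whole-type policy has throughput at least $(2-\epsilon)\mathcal T_0$;*
- *no policy, and no posted-price outcome, has throughput above $(1+\epsilon)\mathcal T_0$.*

*Thus the throughput threshold is exactly $2$, with or without cohorts, and the open market attains it.*

*Proof.* Let $V_Y$ and $V_N$ be the bounds of Lemmas 5.2 and 5.3, with $V_Y/V_N$ close to $2$. Compute $\mathcal T_0$. If $\mathcal T_0>V_N$, the source instance is YES. If $\mathcal T_0<V_Y/2$, it is NO by Theorem 4.1.

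Otherwise, YES gives a whole-type policy with throughput at least $(V_Y/V_N)\mathcal T_0$, while NO gives $\mathrm{OPT}^+\le(2V_N/V_Y)\mathcal T_0$. □

### 5.4 Why Cohorts Are Needed

Without splitting, price-dependent commissions are hard even in the markets that Section 4 solves exactly.

**Theorem 5.5.** *For $h>1$ and $\epsilon>0$, it is NP-hard to approximate the best revenue of a whole-type policy within $h-\epsilon$. This holds when every type has one profile and all service costs are $0$ or $\infty$. The open market is a $2h$-approximation.*

*Proof.* The upper bound is Theorem 4.1. For the lower bound we use a conflict graph, as in [9]. For each $\gamma>0$, it is NP-hard to tell whether a system of $C$ two-variable constraints over a constant alphabet is satisfiable, or at most $\gamma C$ of them can be satisfied [19].

Create a seller type for each constraint and each assignment of its two variables that satisfies it. Two seller types *conflict* if they disagree on a variable.

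Each constraint gets a buyer type of mass $1$, compatible with that constraint's sellers. Each conflict gets a buyer type of mass $\zeta$, compatible with its two sellers. Choose $\zeta\le\gamma$ so that the conflict buyers have total mass at most $\gamma C$. A seller type with $D$ conflicts has mass $1+\zeta D-\zeta/3$. All finite values are $\bar p$ and all finite costs are $\underline p$.

Given a satisfying assignment, pool each seller type consistent with it together with all its compatible buyers. These $C$ pools are disjoint. Each has more buyers than sellers, so it clears at $\bar p$. Revenue is at least $h(1-\gamma)C$.

Now suppose at most $\gamma C$ constraints can be satisfied, and take an equilibrium of any whole-type policy. A seller type that trades above $\underline p$ must sell out. To sell out, it needs at least $2\zeta/3$ from each of its conflict buyer types. So no two sold-out types conflict, and at most $\gamma C$ constraints have a sold-out seller.

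The buyers of the other constraints generate commission $1$ per trade. Total revenue is therefore at most $(1+2h\gamma)C$. Let $\gamma\to0$. □

## 6. CONCLUSION

With random cohorts, the approximability of directed discovery is determined by two parameters: the spread of the commission, and the number of sides with private preferences over partners. Several questions remain.

- *Whole types.* What is the throughput threshold without splitting when $d=0$ or $d=1$? For $d=1$, our results place it between $e/(e-1)$ and $2$.
- *Finite neighborhoods.* Our cohorts are non-atomic. If each individual sees only a few individuals, prices fluctuate locally and Lemma 5.3 does not apply. Can such policies beat the factor $2$?
- *Network constraints.* What are the thresholds under the flow constraints raised in [3]?
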